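# The Limits of Differentially Private Model Merging: Random Subset Selection Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider holding several models, trained on one dataset at different privacy levels, would like to serve a new level by merging them. Yin, Zaheer and Li proposed two rules for this task, random selection and linear combination. We determine the best that *any* rule can do. We consider independent full-batch DP-SGD runs, require privacy only for smooth convex losses, and measure accuracy on mean estimation. As the dimension and the number of steps grow, at arbitrary relative rates, an optimal rule draws a random subset of the models, pays for their joint release, and averages them. This holds with the exact constant for approximate, Rényi and Gaussian differential privacy. Under Gaussian privacy the optimal tradeoff is a staircase whose steps are subset sums of the squared input budgets, so merging can be arbitrarily worse than retraining. We also find the exact high-dimensional Gaussian tradeoff for every fixed number of steps.

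## 1 Introduction

Privacy requirements can change after training is over. Yin, Zaheer and Li [1] suggest meeting a new requirement by post-processing existing models $\theta_1,\dots,\theta_N$. Random selection (**RS**) outputs one of them at random, and linear combination (**LC**) outputs a weighted average. For DP-SGD runs that clip the *whole* gradient, they give an LC accountant that pools the noise of all runs. They ask whether more sophisticated merging rules can do better.

There are many candidates. A rule can take medians, trim coordinates, clip differences between models, add noise, or inspect its inputs and retreat to the most private one when they look unusual. An analysis of LC says nothing about such rules. The impossibility result in [1, Proposition 3.1] does cover arbitrary rules, but it uses artificial training mechanisms and does not bound the error. We therefore ask: *for models trained by standard DP-SGD, what is the best privacy/utility tradeoff over all merging rules?*

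We answer this question in high dimension. Our contributions are as follows.

- **The optimal tradeoff.** For long training, no rule beats RS applied to averages of subsets, with each subset charged for its joint release (Theorem 4.1). The generic bounds of [1], used together, are therefore optimal even for DP-SGD on smooth convex losses.
- **A privacy lower bound for every rule.** After a random rotation, any rule is a linear combination with random coefficients, plus noise. We construct convex losses on which the rule picks these coefficients with almost the same law as on a benign problem, and pays their full privacy cost (Theorem 5.2).
- **Finitely many steps.** Under Gaussian privacy, LC with added noise is optimal among all rules, once it is calibrated with an accountant that we give explicitly (Theorem 6.2). In particular, the pooled accountant of [1] does not extend to per-example clipping.

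## 2 Related Work and Preliminaries

**Merging and changing privacy levels.** Non-private merging includes linear rules [3] and nonlinear ones [4]. Our starting point is [1]. Liu et al. [5] later studied the utility of merging private models trained on disjoint tasks. For additive-noise mechanisms with known sensitivity, many privacy levels can be served without loss [6, 7]. We are not aware of an earlier error lower bound for arbitrary mergers of DP-SGD runs.

**Techniques we build on.** Our upper bound for LC adapts the shifting argument of privacy amplification by iteration [8, 9]. Feldman, Koren and Talwar [10, Section 6] used time-varying contractions to defeat amplification for averaged iterates. Engineered non-convex losses and regularizers defeat it for the last iterate [11, 12]. These works concern a fixed output of one run.

Following [14], Wei, Bienstock and Polychroniadou [13] proved that Gaussian noise is asymptotically optimal among additive noises for small $\delta$. They symmetrize by a random rotation and compare with a mixture of Gaussian privacy profiles, as we do. The additional difficulty here is that a merger sees its inputs and can react to an attack. Finally, we use the smooth convex interpolation theorem [17, 18].

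**Differential privacy.** For real $\varepsilon$, write
$$\mathcal H_\varepsilon(P,Q)=\int(dP-e^\varepsilon dQ)_+,\qquad \delta_\varepsilon(t)=\mathcal H_\varepsilon\big(\mathcal N(t,1),\mathcal N(0,1)\big).$$
We consider three kinds of target: approximate DP, Rényi DP [16] and Gaussian DP [15]. Each is a condition on all ordered pairs $(P,Q)$ of neighboring output laws. To each we attach a cost $\psi$ and a budget $\beta$.

| Target | Condition | $\psi(t)$ | $\beta$ |
|---|---|---|---|
| $(\varepsilon,\delta)$-DP | $\mathcal H_\varepsilon\le\delta$ | $\delta_\varepsilon(t)$ | $\delta$ |
| $(\alpha,\varepsilon_\alpha)$-RDP | $D_\alpha\le\varepsilon_\alpha$ | $e^{\alpha(\alpha-1)t^2/2}$ | $e^{(\alpha-1)\varepsilon_\alpha}$ |
| $\mu$-GDP | $\mathcal H_\varepsilon\le\delta_\varepsilon(\mu)$ for all $\varepsilon\ge0$ | $\mathbf 1\{t>\mu\}$ | $0$ |

Squared GDP parameters add under adaptive composition, and $\mu$-GDP implies $(\alpha,\alpha\mu^2/2)$-RDP for every $\alpha>1$ [15]. Both $\mathcal H_\varepsilon$ and $e^{(\alpha-1)D_\alpha}$ are jointly convex. Consequently, running a $t_j$-GDP mechanism with probability $\pi_j$ meets the target whenever
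$$\sum_j\pi_j\psi(t_j)\le\beta. \tag{1}$$
This is the RS accountant of [1, Theorems 5.1 and 5.2] for Gaussian profiles.

## 3 Problem Formulation

**Training.** Fix distinct budgets $0<\mu_1<\dots<\mu_N$ and let $T\ge2$. Put $\sigma_i=1/\mu_i$ and $\Delta=1/\sqrt T$. Given a loss $L$ on $\mathbb R^d$, run $i$ is
$$\theta_i^0=0,\qquad \theta_i^t=\theta_i^{t-1}-\nabla L(\theta_i^{t-1})+\sigma_iZ_i^t,\qquad t=1,\dots,T,$$
where the $Z_i^t$ are independent standard Gaussian vectors. Let $\Theta$ be the $d\times N$ matrix of final models $\theta_i=\theta_i^T$.

Up to a choice of units, this is full-batch DP-SGD [2] with per-example clipping at $\Delta/2$, on records for which clipping is inactive. The loss $L$ is the sum of the records' losses, with the learning rate absorbed. The runs differ only in their noise multipliers, and run $i$ is $\mu_i$-GDP.

**Mergers.** A pair of losses $(L,L')$ is *admissible* if both are convex and 2-smooth and $\|\nabla L-\nabla L'\|\le\Delta$ everywhere. Here 2-smoothness is the usual step-size condition, which makes gradient steps nonexpansive.

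A *merger* is any randomized map $h:\mathbb R^{d\times N}\to\mathbb R^d$. It may depend on $d$, $T$, the budgets and the target. It is *valid* if $h(\Theta)$ meets the target on every admissible pair. Like the accountants of [1], it is told neither the loss nor the number of records. The pairs in our lower bounds are limits of actual neighboring datasets of convex Lipschitz records (Appendix A.6).

**Utility.** Following the case study in [1], we use mean estimation. Fix $\kappa\in(0,1)$, which the merger may know, and let $L(\theta)=\frac\kappa2\|\theta-\theta^*\|^2$. Then
$$\theta_i=\bar\theta+\sqrt r\,\sigma_iZ_i,\qquad \bar\theta=\big(1-(1-\kappa)^T\big)\theta^*,\qquad r=\sum_{t=0}^{T-1}(1-\kappa)^{2t}\in[1,1/\kappa],$$
with independent standard Gaussian $Z_i$. Define
$$\mathrm{Err}(h)=\sup_{\theta^*}\frac{\mathbb E\|h(\Theta)-\bar\theta\|^2}{rd},\qquad \mathrm{Err}^*(d,T)=\inf_{h\text{ valid}}\mathrm{Err}(h).$$
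With this normalization, retraining at budget $\mu$ has error $1/\mu^2$.

## 4 Optimal Merging via Random Subset Selection

For nonempty $S\subseteq[N]$, let $\mu_S^2=\sum_{i\in S}\mu_i^2$.

**Random subset selection.** Draw $S$ from a fixed distribution $\pi$ on nonempty subsets, and output $\sum_{i\in S}(\mu_i^2/\mu_S^2)\,\theta_i$.

Given $S$, the output has error $1/\mu_S^2$. It is $\mu_S$-GDP because it post-processes the joint release of the models in $S$. By (1), we obtain $\mathrm{Err}^*(d,T)\le\mathrm{OPT}$, where
$$\mathrm{OPT}=\min_\pi\Big\{\sum_S\frac{\pi_S}{\mu_S^2}\ :\ \sum_S\pi_S\,\psi(\mu_S)\le\beta\Big\},$$
and $\mathrm{OPT}=\infty$ if no $\pi$ is feasible. Our main result is that no other merger improves on this.

**Theorem 4.1.** *For each of the three kinds of target,*
$$\mathrm{Err}^*(d,T)\longrightarrow\mathrm{OPT}\qquad\text{as }\min(d,T)\to\infty .$$

The proof is in Appendix A.4. Subset selection does not need convexity, so the same limit holds for mergers that must be private for every loss.

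### 4.1 Case Study: Gaussian Privacy

For a $\mu$-GDP target with $\mu\ge\mu_1$, Theorem 4.1 gives
$$\mathrm{Err}^*(d,T)\longrightarrow\frac1{\max\{\mu_S^2:\ \mu_S\le\mu\}} .$$
Merging matches retraining exactly when $\mu^2$ is a subset sum of $\mu_1^2,\dots,\mu_N^2$. Between consecutive subset sums, additional budget is worthless.

Take $N=2$ and $\mu_1<\mu<\mu_2$. In the limit, *no merger is more accurate than outputting $\theta_1$*, however close $\mu$ is to $\mu_2$. The ratio to the retraining error is $\mu^2/\mu_1^2$, which can be arbitrarily large.

The limit in $d$ is needed. Let $u$ be the unit vector along $\theta_2-\theta_1$, let $Z$ be standard Gaussian, and output
$$\theta_1+t\Big(u+\frac{2Z}{\sqrt{\mu^2-\mu_1^2}}\Big).$$
This is $\mu$-GDP by composition and joint convexity. Since $\mathbb E\langle\theta_1-\bar\theta,u\rangle<0$, a small $t>0$ improves on $\theta_1$ in each fixed dimension.

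## 5 Privacy of Arbitrary Mergers

**Symmetrization.** Let $\bar h(\Theta)=Q^\top h(Q\Theta)$, where $Q$ is a uniformly random orthogonal matrix. Training commutes with rotations, and rotations preserve admissibility. Hence $\bar h$ is valid whenever $h$ is, by joint convexity, and $\mathrm{Err}(\bar h)\le\mathrm{Err}(h)$.

**Lemma 5.1.** *Let $d>N$ and let $\Theta$ have full column rank. Then*
$$\bar h(\Theta)=\Theta\lambda+\tau\sqrt d\,U,$$
*where the law of the coefficients $w=(\lambda,\tau)\in\mathbb R^N\times[0,\infty)$ depends only on $\Theta^\top\Theta$. Given $\Theta$ and $w$, the vector $U$ is uniform among the unit vectors orthogonal to all the models.*

Throughout, we write $V=\sum_i\lambda_i^2\sigma_i^2+\tau^2$.

**Probes.** A *probe* $p$ consists of a number $s\in(0,1]$ and symmetric matrices $A_1,\dots,A_N$ of operator norm at most 1. The matrices act on $\mathbb R^{N+1}$, with basis $e_0,\dots,e_N$.

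A probe describes an attack on $N+1$ coordinates. A secret bit $b$ adds the drift $b\Delta e_0$ at every step. Step $T-1$ multiplies the current state by $s$, and step $T$ multiplies the state of run $i$ by $A_i$. Run $i$ then ends with law
$$\mathcal N\big(b(aA_ie_0+\Delta e_0),\ \sigma_i^2(vA_i^2+I)\big),\qquad a=(s(T-2)+1)\Delta,\quad v=s^2(T-2)+1. \tag{2}$$
Combining the runs with weights $\lambda$ and Gaussian noise of scale $\tau$ gives $\mathcal N(b\,m_p,\Sigma_p)$, where
$$m_p=\sum_i\lambda_i(aA_ie_0+\Delta e_0),\qquad \Sigma_p=v\sum_i\lambda_i^2\sigma_i^2A_i^2+VI .$$
The GDP parameter of this pair is $\mu_p(w)=(m_p^\top\Sigma_p^{-1}m_p)^{1/2}$. We set $\mu_p(0)=0$.

There are two obstacles to mounting this attack. All runs and all steps share one convex loss, and the merger may notice the attack and change its coefficients. The next theorem overcomes both.

**Theorem 5.2.** *Fix the budgets, $\kappa$, $J\ge1$ and $\gamma\in(0,1)$. There is $k_0$ such that, for every $T\ge2$ and every probe $p$ with $s\sqrt T\le J$, there is $M_0$ with the following property. Let*
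$$L(u,y,z)=\tfrac\kappa2(u-M)^2+L_0(y)+\tfrac\kappa2\|z\|^2,\qquad u\in\mathbb R,\quad z\in\mathbb R^k,$$
*where $M\ge M_0$, $k\ge k_0$, and $L_0$ is any convex 2-smooth loss in any dimension, possibly zero. Then there is an admissible pair $(L^1,L^0)$ on the same space such that, for every merger $h$, the corresponding output laws $P^1,P^0$ of $\bar h$ satisfy*
$$\mathcal H_\varepsilon(P^1,P^0)\ \ge\ \mathbb E\,\delta_\varepsilon\big(\mu_p(w)\big)-\gamma\qquad\text{for all real }\varepsilon\le1/\gamma .$$
*Here $w$ denotes the coefficients that $\bar h$ uses when the models are trained on $L$. If $k_0$ may depend on $T$ and $p$, the coordinate $u$ can be omitted.*

The proof, in Appendix A.2, has three ingredients.

1. A convex loss can recognize a run by the norm of its noise, and can read the step number from $u$. This lets one loss implement the probe.
2. The attack changes $\Theta^\top\Theta$ by a bounded amount, whereas its natural fluctuations have order $\sqrt k$. The law of $w$ therefore barely changes.
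3. A few extra coordinates reveal $w$ to the observer, who then applies the optimal test for those coefficients.

To see why subsets appear, take $s=J/\sqrt T$ and $A_i=e_0e_i^\top+e_ie_0^\top$. Each run then delivers its evidence in a separate coordinate. As $T\to\infty$,
$$\mu_p(w)^2\longrightarrow\sum_i\frac{J^2\lambda_i^2}{(J^2+1)\lambda_i^2\sigma_i^2+V}. \tag{3}$$
As $J\to\infty$, the right side tends to $\sum_{i:\lambda_i\ne0}\mu_i^2$. Every model with nonzero weight is charged in full.

## 6 Optimal Merging for a Fixed Number of Steps

When $T$ is fixed, the noise of the last step offers some real protection. Define **noisy LC** as $\Theta\lambda+\tau Z$, where $\lambda$ lies in the probability simplex and $Z$ is standard Gaussian. Let
$$\mu^{\rm LC}_T(\lambda,\tau)=\max_{c\in[0,1]^N}\ \frac{1+(T-1)\sum_i\lambda_ic_i}{\sqrt{T\big(V+(T-1)\sum_i\lambda_i^2\sigma_i^2c_i^2\big)}}. \tag{4}$$

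**Proposition 6.1.** *Noisy LC is $\mu^{\rm LC}_T(\lambda,\tau)$-GDP on every admissible pair. For plain LC, where $\tau=0$, no smaller parameter holds in all dimensions.*

**Theorem 6.2.** *For every $T\ge2$ and every $\mu$-GDP target with $\mu>0$,*
$$\lim_{d\to\infty}\mathrm{Err}^*(d,T)=\min\Big\{\sum_i\lambda_i^2\sigma_i^2+\frac{\tau^2}r\ :\ \lambda\text{ in the simplex},\ \tau\ge0,\ \mu^{\rm LC}_T(\lambda,\tau)\le\mu\Big\}.$$
*Noisy LC attains this value in every dimension.*

The theorem also bounds how quickly the staircase forms.

**Corollary 6.3.** *If $N=2$ and $\mu_1<\mu<\mu_2$, then*
$$\lim_{d\to\infty}\mathrm{Err}^*(d,T)\ \ge\ \Big(\mu_1+\frac{\mu}{\sqrt{\kappa T(1-\mu^2/\mu_2^2)}}\Big)^{-2}.$$

Thus the best merger at budget $\mu$ is only as accurate as a model trained at budget $\mu_1+O(T^{-1/2})$. The proofs for this section are in Appendix A.5.

## 7 Comparison with Earlier Merging Guarantees

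**The pooled accountant.** In our units, Theorems 6.2 and 6.3 of [1] assign to LC the GDP parameter $V^{-1/2}$. This is the ratio in (4) at $c=(1,\dots,1)$, and it would let LC match retraining exactly. Their proof uses the fact that the *entire* gradient is clipped, so that gradients at different iterates are close. We do not dispute the result for that algorithm.

For per-example clipping, which the experiments of [1] use, Proposition 6.1 shows that the formula is not a worst-case guarantee, even for convex losses. For example, take $T=20$, $\mu_2=2\mu_1$ and equal weights. The pooled formula gives $0.894\mu_2$. The true value is $1.075\mu_2$, attained at $c=(2/7,1)$, so the average can be less private than either input. This worst-case statement does not determine the leakage of the particular models trained in [1].

**LC versus RS.** Theorem 4.1 of [1] shows that LC dominates RS on mean estimation at small sensitivity. There, privacy is needed only for one known Gaussian mechanism. Once the guarantee must cover smooth convex losses, our Theorem 4.1 shows that, in the limit, averaging can be charged no less than joint release.

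## 8 Conclusion, Limitation, and Future Directions

We determined the optimal high-dimensional tradeoff over all mergers of independent DP-SGD runs. For long training, it is attained by combining RS, averaging and joint-release accounting.

Our lower bounds are asymptotic in $d$, and we give no convergence rate. The error is a worst case over the mean, including very large means. We assume full batches, distinct noise multipliers and otherwise equal hyperparameters. Subsampling remains open, as does the exact tradeoff at fixed $T$ for targets other than GDP. Our bounds also leave room for mergers that are certified for one specific loss or that access the data again.

## Appendix A: Complete Proofs

### A.1 Proof of Lemma 5.1 and Two Auxiliary Lemmas

*Proof of Lemma 5.1.* Decompose the output into its projection $\Theta\lambda$ on the column space and an orthogonal part of length $\tau\sqrt d$. For every orthogonal $R$, the vectors $\bar h(R\Theta)$ and $R\bar h(\Theta)$ have the same law. Matrices with equal Gram matrices differ by such an $R$, so the law of $w$ depends only on $\Theta^\top\Theta$. Taking $R$ uniform among the orthogonal maps that fix the columns gives the claim about $U$. If $\tau=0$, draw $U$ independently. ∎

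**Lemma A.1 (Switching).** *Let $f_1,\dots,f_l$ be convex and 2-smooth, let $B$ be a ball in their domain, and let $H(z)=\frac\rho2\|z-z_0\|^2$ with $0<\rho\le1$. There is $D>0$, depending only on $\rho$, $B$ and a bound on $|f_j|$ and $\|\nabla f_j\|$ over $B$, such that the following holds. If bounded sets $E_1,\dots,E_l$ are at pairwise distance at least $D$, then some convex 2-smooth $F$ satisfies*
$$\nabla F(x,z)=(\nabla f_j(x),\nabla H(z))\quad\text{on }B\times E_j,\text{ for every }j.$$

*Proof.* Let $X=\bigcup_jB\times E_j$. On $B\times E_j$, set $f=f_j+H$ and $g=(\nabla f_j,\nabla H)$. We claim that for all $\xi,\xi'\in X$,
$$f(\xi)-f(\xi')-\langle g(\xi'),\xi-\xi'\rangle-\tfrac14\|g(\xi)-g(\xi')\|^2\ge0. \tag{5}$$
The left side splits into an $x$-part and a $z$-part. The $z$-part equals $(\rho/2-\rho^2/4)\|z-z'\|^2$, which is at least $\rho\|z-z'\|^2/4$.

If both points have the same index $j$, the $x$-part is nonnegative by the standard inequality for convex 2-smooth functions. Otherwise it is at least $-K_0$, where $K_0>0$ depends only on $B$ and the assumed bound. So $D=2\sqrt{K_0/\rho}$ gives (5).

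The rest is the interpolation argument of [17, 18]. The function
$$\Psi(\omega)=\sup_{\xi\in X}\big\{\langle\omega,\xi\rangle-f(\xi)+\tfrac14\|\omega-g(\xi)\|^2\big\}$$
is finite and $\frac12$-strongly convex. Its conjugate $F$ is therefore convex and 2-smooth. By (5), the supremum at $\omega=g(\xi')$ is attained by the term $\xi=\xi'$, whose gradient there is $\xi'$. Hence $\xi'\in\partial\Psi(g(\xi'))$, which means $\nabla F(\xi')=g(\xi')$. ∎

**Lemma A.2 (Hiding).** *Let $W$ be the Gram matrix of $n$ independent rows with law $\mathcal N(0,r\,\mathrm{diag}(\sigma_i^2))$. As $n\to\infty$, $\mathrm{TV}(W+E,W)\to0$, uniformly over $r\in[1,1/\kappa]$ and symmetric $E$ in any bounded set.*

*Proof.* After conjugation, we may assume the covariance is $I$. The Wishart density on positive definite matrices is $f(W)\propto\det(W)^{(n-N-1)/2}e^{-\mathrm{tr}W/2}$. With probability tending to one, $W-E$ is positive definite and
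$$\log\frac{f(W-E)}{f(W)}=\frac{n-N-1}2\log\det(I-W^{-1}E)+\frac{\mathrm{tr}E}2 .$$
Since $nW^{-1}\to I$ in probability, this tends to zero in probability, uniformly over bounded $E$. The total variation distance equals $\mathbb E\big(1-f(W-E)/f(W)\big)_+$, so it tends to zero. ∎

### A.2 Proof of Theorem 5.2

Let $\eta=\gamma^2/(16(1+e^{1/\gamma}))$. The condition $s\sqrt T\le J$ gives $a\le J+1$ and $v\le J^2+1$. Thus $(a,v,\Delta,A_1,\dots,A_N)$ lies in a compact set that does not depend on $T$ or $p$.

**Step 1: An ideal experiment.** For $K\ge1$ and an integer $q$, let $\Gamma^b$ be a random matrix with $N$ independent columns. Column $i$ consists of three independent blocks:

- a *signal* in $\mathbb R^{N+1}$ with law (2);
- a *marker* in $\mathbb R^N$ with law $\mathcal N(Ke_i,\sigma_i^2I)$;
- a *tag* in $\mathbb R^q$ with law $\mathcal N(0,\sigma_i^2I)$.

For fixed $w$, let $Y^\circ=\Gamma^b\lambda+\tau Z'$, with $Z'$ an independent standard Gaussian vector. The blocks of $Y^\circ$ have laws $\mathcal N(bm_p,\Sigma_p)$, $\mathcal N(K\lambda,VI)$ and $\mathcal N(0,VI)$.

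Regard $m_p$ and $\Sigma_p$ as functions of $(\lambda,V)$. Define $\ell(\lambda,V,x)=m_p^\top\Sigma_p^{-1}(x-m_p/2)$ for $V>0$, and $\ell=0$ for $V=0$. Then $\ell^\circ=\ell(\lambda,V,Y^\circ_{\rm sig})$ is the log-likelihood ratio of $b=1$ against $b=0$. An observer who does not know $w$ can compute
$$\hat\ell(Y)=\ell\big(Y_{\rm mark}/K,\ \|Y_{\rm tag}\|^2/q,\ Y_{\rm sig}\big).$$

We claim that there are $K$, $q_0$ and $\eta'>0$, independent of $T$ and $p$, such that for all $q\ge q_0$, all $w$ and both $b$,
$$\Pr\Big[\,|\hat\ell(Y^\circ+\tau\xi)-\ell^\circ|\le\eta\ \text{ for all }\|\xi\|\le\eta'\Big]\ge1-\eta. \tag{6}$$
If $w=0$, both statistics vanish. Otherwise both are invariant under positive scaling of $w$, so assume $V=1$. Then $|\lambda_i|\le\mu_i$, $\tau\le1$, and $Y^\circ_{\rm sig}$ is uniformly bounded in probability. Moreover,
$$Y^\circ_{\rm mark}/K=\lambda+O_P(1/K),\qquad \|Y^\circ_{\rm tag}\|/\sqrt q=1+O_P(q^{-1/2}).$$
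Adding $\tau\xi$ changes these two quantities, and the signal, by at most $\eta'$. The function $\ell$ is uniformly continuous on compact subsets of $\{V>0\}$, jointly with the parameters of the probe. This proves (6).

**Step 2: One convex loss produces $\Gamma^b$.** We first use time-varying losses on $x=(x_{\rm sig},x_{\rm mark},x_{\rm tag})$. Step $t$ uses the loss $F_t(x)-b\Delta\langle e_0,x_{\rm sig}\rangle$. For $t\le T-1$, let
$$F_t(x)=\tfrac12\|x_{\rm mark}\|^2+\tfrac12\|x_{\rm tag}\|^2+\mathbf 1\{t=T-1\}\,\tfrac{1-s}2\|x_{\rm sig}\|^2 .$$
At time $T-1$, run $i$ has signal $\mathcal N(bae_0,v\sigma_i^2I)$. Its marker and tag have law $\mathcal N(0,\sigma_i^2I)$.

Choose a ball $B$, independent of $T$, $p$, $b$ and $q$, that contains the signal and marker of every run at this time with probability at least $1-\eta/2$. Define the convex 2-smooth functions and the shells
$$f_i=\tfrac12x_{\rm sig}^\top(I-A_i)x_{\rm sig}+\tfrac12\|x_{\rm mark}-Ke_i\|^2,\qquad E_i=\big\{x_{\rm tag}:\big|\|x_{\rm tag}\|-\sigma_i\sqrt q\big|\le q^{1/4}\big\}.$$
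Let $D$ be given by Lemma A.1 for these functions and $H=\frac12\|x_{\rm tag}\|^2$. It can be taken independent of $T$, $p$ and $q$.

Because the $\sigma_i$ are distinct, we can fix $q\ge q_0$ so large that the shells are at least $D$ apart, and that every run's tag lies in its own shell with probability at least $1-\eta/2$. Let $F_T$ be the function given by the lemma. With probability at least $1-\eta$, the last step of every run $i$ is then a step on $f_i+H$ with the added drift. Such a step produces column $i$ of $\Gamma^b$.

We now remove the dependence on time. Choose a ball $B'$ that, for either $b$, contains all states of all these runs with probability at least $1-\eta$. Under the loss $\frac\kappa2(u-M)^2$, the coordinate $u$ at time $t-1$ equals $M(1-(1-\kappa)^{t-1})$ plus noise whose law does not depend on $M$. Choose intervals $E'_t$ around these centers, with width independent of $M$, that contain the corresponding values for all runs and all $t\le T$ with probability at least $1-\eta$.

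The centers are distinct, with gaps proportional to $M$. So for $M\ge M_0$, Lemma A.1 with $\rho=\kappa$ gives a convex 2-smooth $F(x,u)$ whose gradient on $B'\times E'_t$ is $(\nabla F_t(x),\kappa(u-M))$.

Split $z=(x,z')$ and define the admissible pair
$$L^b(u,y,z)=F(x,u)-b\Delta\langle e_0,x_{\rm sig}\rangle+L_0(y)+\tfrac\kappa2\|z'\|^2 .$$
Couple all the processes through their noise. By induction on $t$, the models trained on $L^b$ coincide with an *ideal* matrix $\Theta$ except with probability $3\eta$. The ideal matrix has three independent parts: the $(u,y)$-rows, distributed as under $L$; the $x$-rows, equal to $\Gamma^b$; and the $z'$-rows, also distributed as under $L$.

**Step 3: The merger does not notice.** The ideal Gram matrix is
$$G=G_0+(\Gamma^b)^\top\Gamma^b+W,$$
where $G_0$ comes from the $(u,y)$-rows and $W$ is as in Lemma A.2, with $n=k-2N-1-q$. Under $L$, the Gram matrix has the same form with another matrix $\Gamma^*$ in place of $\Gamma^b$. Both $\Gamma^b$ and $\Gamma^*$ are Gaussian of fixed size, with uniformly bounded means and covariances.

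Condition on everything except $W$ and apply Lemma A.2. As $k\to\infty$, the pair $(G,\Gamma^b)$ approaches the independent pair $(G_0+W,\Gamma^b)$ in total variation. Likewise, the Gram matrix under $L$ approaches $G_0+W$. Let $\nu$ be the law of the coefficients under $L$. By Lemma 5.1, the law of $(w,\Gamma^b)$ is within $\eta$ of $\nu\otimes\mathrm{Law}(\Gamma^b)$ for large $k$.

Next, write $U=(Z-\Pi Z)/\|Z-\Pi Z\|$, where $\Pi=\Theta G^{-1}\Theta^\top$ and $Z$ is standard Gaussian and independent of $(\Theta,w)$. Then $\|Z-\Pi Z\|^2\sim\chi^2_{d-N}$. On the $x$-coordinates,
$$\mathbb E\big[\|(\Pi Z)_x\|^2\,\big|\,\Theta\big]=\mathrm{tr}\big(\Gamma^bG^{-1}(\Gamma^b)^\top\big)\le\|\Gamma^b\|_F^2\,\|W^{-1}\|,$$
which tends to zero in probability. Hence $\xi=\sqrt d\,U_x-Z_x$ satisfies $\|\xi\|\le\eta'$ with probability at least $1-\eta$ for large $k$. The $x$-coordinates of the output are
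$$\Gamma^b\lambda+\tau Z_x+\tau\xi .$$
None of the thresholds on $k$ in this step depends on $T$, $p$, $M$, $L_0$ or $h$. They define $k_0$.

**Step 4: The test.** Let $\phi(t)=\min\{1,2(t-\varepsilon)_+/\gamma\}$. Write $\mathbb E_b$ for expectation in the ideal experiment of Step 1 with $w\sim\nu$ drawn independently. The exceptional probabilities in Steps 1–3 sum to at most $6\eta$, and $\phi$ is $2/\gamma$-Lipschitz. Therefore
$$\big|\mathbb E_{P^b}\phi(\hat\ell)-\mathbb E_b\phi(\ell^\circ)\big|\le6\eta+2\eta/\gamma\le8\eta/\gamma .$$
Since $\ell^\circ$ is the log-likelihood ratio,
$$\begin{aligned}\mathbb E_1\phi(\ell^\circ)-e^\varepsilon\mathbb E_0\phi(\ell^\circ)&=\mathbb E_1\big[\phi(\ell^\circ)(1-e^{\varepsilon-\ell^\circ})\big]\\&\ge\mathbb E_1(1-e^{\varepsilon-\ell^\circ})_+-\gamma/2\\&=\mathbb E_\nu\,\delta_\varepsilon(\mu_p(w))-\gamma/2 .\end{aligned}$$
For $\varepsilon\le1/\gamma$, we have $(1+e^\varepsilon)\,8\eta/\gamma\le\gamma/2$. The claimed inequality follows.

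If $L$ has no coordinate $u$, use one coordinate of $z$ in its place, with $M=M_0$. In the Gram matrices of Step 3, count its row as part of $\Gamma^b$ and $\Gamma^*$. Now $k_0$ depends on $M_0$, and nothing else changes. ∎

### A.3 Passing to the Limit

Given a sequence $(T_j)$, call a sequence of probes $p=(p_j)$ *convergent* if its matrices are constant, $s_j\sqrt{T_j}$ is bounded, and $(a_j,v_j,\Delta_j)$ converges. Then $\mu_{p_j}$ converges locally uniformly on $\{w\ne0\}$. Denote the limit by $\mu_p$.

**Lemma A.3.** *Let $h_j$ be valid for $(d_j,T_j)$, where $d_j\to\infty$, $r_j\to r$ and $\mathrm{Err}(h_j)\to R<\infty$. Let $\mathcal P$ be a countable family of convergent probe sequences. Then there is a random $w=(\lambda,\tau)$ such that $\sum_i\lambda_i=1$ almost surely and*
$$\mathbb E\Big[\sum_i\lambda_i^2\sigma_i^2+\frac{\tau^2}r\Big]\le R,\qquad \mathbb E\,\psi(\mu_p(w))\le\beta\quad\text{for all }p\in\mathcal P .$$

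*Proof.* Take $\theta^*=(M_j,0,\dots,0)$. Choose $M_j\ge d_j$ above the thresholds $M_0$ of Theorem 5.2 for the $j$-th probes of the first $j$ members of $\mathcal P$ and all $\gamma\in\{1/2,\dots,1/j\}$. Let $w_j$ be the coefficients of $\bar h_j$ on this problem.

*Accuracy.* Dropping the index $j$,
$$\bar h(\Theta)-\bar\theta=\Big(\sum_i\lambda_i-1\Big)\bar\theta+\sqrt r\sum_i\lambda_i\sigma_iZ_i+\tau\sqrt d\,U .$$
The Gram matrix of the $N+2$ vectors $\bar\theta/\|\bar\theta\|$, $Z_i/\sqrt d$ and $U$ tends to $I$ in probability. For the entries involving $U$, this holds because $U$ is conditionally uniform on the unit sphere of a $(d-N)$-dimensional space. So, on events of probability tending to one,
$$\frac{\|\bar h(\Theta)-\bar\theta\|^2}{rd}\ge(1-o(1))\Big[\frac{\|\bar\theta\|^2}{rd}\Big(\sum_i\lambda_i-1\Big)^2+\sum_i\lambda_i^2\sigma_i^2+\frac{\tau^2}r\Big].$$
The left side has expectation at most $R+o(1)$, and $\|\bar\theta\|^2/(rd)\ge\kappa^3d\to\infty$. Hence $(w_j)$ is tight and $\sum_i\lambda_i\to1$ in probability. Pass to a subsequence along which $w_j$ converges in law to some $w$. Fatou's lemma gives the bound by $R$.

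*Privacy.* Fix $p\in\mathcal P$. For each $\gamma=1/l$, Theorem 5.2 applies for all large $j$, with $k=d_j-1$. Let $\gamma_j\to0$ slowly enough. Since $w\ne0$ almost surely, we obtain output pairs that meet the target and satisfy
$$\liminf_j\mathcal H_\varepsilon(P_j^1,P_j^0)\ge\mathbb E\,\delta_\varepsilon(\mu_p(w))\qquad\text{for every real }\varepsilon .$$
For $(\varepsilon,\delta)$-DP, this is the claim.

For RDP, use the identity
$$e^{(\alpha-1)D_\alpha(P\|Q)}=\alpha(\alpha-1)\int_{\mathbb R}\mathcal H_\varepsilon(P,Q)\,e^{(\alpha-1)\varepsilon}\,d\varepsilon,$$
which follows from $x^\alpha=\alpha(\alpha-1)\int_0^\infty(x-t)_+t^{\alpha-2}dt$. Fatou's lemma and Tonelli's theorem give
$$\mathbb E\,e^{\alpha(\alpha-1)\mu_p(w)^2/2}\le e^{(\alpha-1)\varepsilon_\alpha}.$$

For $\mu$-GDP, the last inequality holds for every $\alpha>1$ with $\varepsilon_\alpha=\alpha\mu^2/2$. Letting $\alpha\to\infty$ forces $\mu_p(w)\le\mu$ almost surely. ∎

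### A.4 Proof of Theorem 4.1

Section 4 proved the upper bound. For the lower bound, take valid mergers with $d_j,T_j\to\infty$ and $\mathrm{Err}(h_j)\to R<\infty$. It suffices to show that $R\ge\mathrm{OPT}$.

For each integer $J\ge1$, use the probes with $s_j=\min(1,J/\sqrt{T_j})$ and $A_i=e_0e_i^\top+e_ie_0^\top$. Then $(a_j,v_j,\Delta_j)\to(J,J^2+1,0)$. Also $A_ie_0=e_i$ and $A_i^2=e_0e_0^\top+e_ie_i^\top$. Thus $\Sigma_p$ is diagonal, and $\mu_p(w)^2$ is the right side of (3).

Let $w$ be given by Lemma A.3 for this family, and let $S=\{i:\lambda_i\ne0\}$. This set is nonempty. As $J\to\infty$, we have $\mu_p(w)\to\mu_S$. Each cost $\psi$ is nonnegative and lower semicontinuous, so Fatou's lemma gives $\mathbb E\,\psi(\mu_S)\le\beta$. The law of $S$ is therefore feasible for $\mathrm{OPT}$.

By Cauchy–Schwarz,
$$1=\Big(\sum_{i\in S}\lambda_i\Big)^2\le\mu_S^2\sum_i\lambda_i^2\sigma_i^2 .$$
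Hence $R\ge\mathbb E[1/\mu_S^2]\ge\mathrm{OPT}$. ∎

### A.5 Proofs of Proposition 6.1, Theorem 6.2 and Corollary 6.3

*Proof of Proposition 6.1.* For an admissible pair, the maps $\Phi=\mathrm{id}-\nabla L$ and $\Phi'=\mathrm{id}-\nabla L'$ satisfy $\|\Phi(x)-\Phi'(y)\|\le\|x-y\|+\Delta$.

Fix $\zeta\in[0,1]^N$. Given vectors $n_i^t$ for $1\le t<T$, define two sequences starting from zero by
$$x_i^t=\Phi(x_i^{t-1})+n_i^t-o_i^t,\qquad y_i^t=\Phi'(y_i^{t-1})+n_i^t .$$
Here $o_i^t$ is the projection of $\Phi(x_i^{t-1})-\Phi'(y_i^{t-1})$ onto the centered ball of radius $\zeta_i\Delta$. By induction, $\|x_i^t-y_i^t\|\le t(1-\zeta_i)\Delta$.

Compare the following two experiments.

- Draw $n_i^t\sim\mathcal N(o_i^t,\sigma_i^2I)$ in order, and then $Y\sim\mathcal N\big(\sum_i\lambda_i\Phi(x_i^{T-1}),VI\big)$.
- Draw $n_i^t\sim\mathcal N(0,\sigma_i^2I)$ in order, and then $Y\sim\mathcal N\big(\sum_i\lambda_i\Phi'(y_i^{T-1}),VI\big)$.

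In the first, $Y$ has the law of noisy LC on $L$. In the second, it has the law of noisy LC on $L'$. By adaptive composition, the two transcripts satisfy GDP with squared parameter $\Lambda/T$, where
$$\Lambda=(T-1)\sum_i\frac{\zeta_i^2}{\sigma_i^2}+\frac1V\Big(1+(T-1)\sum_i\lambda_i(1-\zeta_i)\Big)^2 .$$

Take $\zeta_i=\min(1,\omega\lambda_i\sigma_i^2)$, where $\omega>0$ solves
$$\omega V=1+(T-1)\sum_i\lambda_i(1-\zeta_i).$$
A solution exists by the intermediate value theorem. Put $c_i=\min(1,1/(\omega\lambda_i\sigma_i^2))$, with $c_i=1$ if $\lambda_i=0$. Then $\zeta_i=\omega\lambda_i\sigma_i^2c_i$ and $(1-c_i)(1-\zeta_i)=0$. The first relation gives
$$\Lambda=\omega^2\Big(V+(T-1)\sum_i\lambda_i^2\sigma_i^2c_i^2\Big).$$
Both relations together give
$$\Lambda=\omega\Big(1+(T-1)\sum_i\lambda_i(c_i\zeta_i+1-\zeta_i)\Big)=\omega\Big(1+(T-1)\sum_i\lambda_ic_i\Big).$$
Eliminating $\omega$ shows that $\sqrt{\Lambda/T}$ equals the ratio in (4) at this $c$. This proves the upper bound.

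Plain LC equals its own symmetrization and has the constant coefficients $(\lambda,0)$. For the probe with $s=1$ and $A_i=c_iI$, the quantity $\mu_p(\lambda,0)$ is the ratio in (4). Theorem 5.2 with $\gamma\to0$ gives tightness. ∎

*Proof of Theorem 6.2.* The feasible set is closed, and it is nonempty because $\tau$ can be large. The objective is coercive, so the minimum exists. The objective is the error of noisy LC, so Proposition 6.1 gives the upper bound.

For the lower bound, take valid mergers with $d_j\to\infty$ and $\mathrm{Err}(h_j)\to R<\infty$. Apply Lemma A.3 to the constant probes with $s=1$ and $A_i=\tilde c_iI$, for rational $\tilde c\in[-1,1]^N$. By continuity, almost surely the ratio in (4) is at most $\mu$ at every $\tilde c\in[-1,1]^N$.

The resulting $\lambda$ may have negative entries. Put
$$\lambda_i'=\frac{|\lambda_i|}{\|\lambda\|_1},\qquad \tau'^2=V-\sum_i\lambda_i'^2\sigma_i^2 .$$
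This is well defined because $\|\lambda\|_1\ge1$, and it preserves $V$. For $c\in[0,1]^N$, the choice $\tilde c_i=\mathrm{sign}(\lambda_i)c_i/\|\lambda\|_1$ gives $\lambda_i\tilde c_i=\lambda_i'c_i$. Hence $\mu^{\rm LC}_T(\lambda',\tau')\le\mu$.

The objective equals $V/r+(1-1/r)\sum_i\lambda_i^2\sigma_i^2$, so passing to $(\lambda',\tau')$ does not increase it. Thus $R$ is at least the stated minimum. ∎

*Proof of Corollary 6.3.* Let $(\lambda,\tau)$ be optimal in Theorem 6.2, with value $R$. Then $\lambda_1\le\mu_1\sqrt R$ and $V\le rR\le R/\kappa$. Taking $c=(0,1)$ in (4) gives
$$\mu^2\ge\frac{T\lambda_2^2}{V+T\lambda_2^2/\mu_2^2},\qquad\text{so}\qquad \lambda_2^2\le\frac{\mu^2R}{\kappa T(1-\mu^2/\mu_2^2)} .$$
Substituting both bounds into $\lambda_1+\lambda_2=1$ proves the claim. ∎

### A.6 Realizing the Hard Pairs by Datasets

Every pair used in our lower bounds, including its rotations, has the form $\tilde L\pm\frac\Delta2\langle e,\cdot\rangle$. Here $e$ is a unit vector and $\tilde L$ is convex and 2-smooth.

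For large $n$, let $R_n=(n-1)\Delta/2$ and
$$\tilde L_n(\theta)=\inf_y\big\{\tilde L(y)+R_n\|\theta-y\|\big\}.$$
The conjugate of $\tilde L_n$ is the conjugate of $\tilde L$ restricted to the ball of radius $R_n$. So $\tilde L_n$ is convex, 2-smooth and $R_n$-Lipschitz. Its gradient equals $\nabla\tilde L$ wherever $\|\nabla\tilde L\|\le R_n$.

Take $n-1$ records with loss $\tilde L_n/(n-1)$ and one record with loss $\pm\frac\Delta2\langle e,\cdot\rangle$. The two signs give neighboring datasets of convex records, and per-example clipping at $\Delta/2$ never acts on them. As $n\to\infty$, the law of their trained models converges in total variation to its law under the hard pair.

All three privacy conditions are preserved under such limits. Our lower bounds therefore apply to every merger that is private for standard DP-SGD on such datasets of all sizes. ∎
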